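# Evenly Convex Constraint Systems Without Lagrange Duality Gap in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider an arbitrary system of evenly convex inequalities in a Banach space, together with all the evenly convex objective functions that are finite on a given evenly convex set. We assume that this set contains a feasible point lying in the core of the domain of each constraint; for real-valued constraints, any feasible point will do. Under this assumption, we characterize the systems for which none of these objectives has a Lagrange duality gap. This happens if and only if linear objectives have no gap and two geometric conditions hold, one on separating functionals and the other in the bidual space. Equivalently, linear objectives have no gap and each objective satisfies an interior point condition or a weak compactness condition. We also characterize strong duality, and we determine the feasible sets for which the e-convex cone constraint qualification suffices by itself.

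**Keywords** Evenly convex function · Lagrange dual problem · Zero duality gap · Weak compactness

**Mathematics Subject Classification** 90C25 · 90C46 · 49N15 · 46B10

## 1 Introduction

Fenchel [1] gave the name *evenly convex* (*e-convex*, in brief) to the intersections of open halfspaces, that is, to the solution sets of linear systems with strict inequalities [2]. Functions with an e-convex epigraph were studied in [3], and a conjugation scheme for them was built in [4].

Fajardo, Rodríguez and Vidal [5] applied that scheme to the minimization of an e-convex function $f$ subject to arbitrarily many e-convex constraints. They introduced the *e-convex cone constraint qualification* (ECCQ), which concerns the constraints only. However, their strong duality theorem [5, Th. 4.1] needs two further hypotheses that couple $f$ with the feasible set $A$. Later conditions, such as those in [6], also involve the objective and the constraints jointly. This raises the question of which systems are regular for *every* objective or, more generally, for every objective that is finite on a given set $C$.

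There are two classical ways to exclude a duality gap: interior point conditions [7] and compactness [8,9]. Dual characterizations are known for a fixed objective, for its linear perturbations and for continuous objectives [10–12]. Recent work on infinite programs studies modified duals and bidual relaxations under Slater-type conditions [13,14].

Three earlier results are closer to our question. Ernst and Volle [15] characterized, in Euclidean spaces, the feasible sets for which the gap vanishes regardless of the objective. Ernst, Théra and Zălinescu [16] treated the related strict separation problem in reflexive spaces. Ernst and Théra [17] showed that, in Banach spaces, the interior point condition is necessary for the sum rule to hold for all functions with given domains. Their result concerns dual attainment, and not the size of the gap.

In this paper, we answer the question in every Banach space and for every index set. The set $C$ is e-convex, and, for the necessity part, we assume that some point of $A\cap C$ lies in the core of the domain of each constraint. Theorem 4.1 shows that no objective finite on $C$ has a gap if and only if the following three requirements are met:

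- Linear objectives have no gap.
- For each functional separating $A$ from $C$, every maximizing sequence in $A$ has a weakly convergent subsequence.
- Every direction in which $A$ fails to be weakly compact satisfies an interiority condition in the bidual.

In that case, each objective satisfies an interior point condition or a weak compactness condition, although which one may depend on the objective. The bidual is really needed. In reflexive spaces, the third requirement says that $A$ is bounded or that $A-C$ has interior points. In $c_0$, we find a feasible set which has empty interior, is not weakly compact, and admits no gap.

Section 2 collects the tools. In Sect. 3, we introduce the regularity conditions and prove that they are sufficient. Section 4 proves their necessity and contains the main theorems. In Sect. 5, we compare them with (ECCQ) and with the classical conditions.

## 2 Preliminaries

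Throughout, $X$ is a real Banach space with closed unit ball $B$. We regard $X$ as a subspace of $X^{**}$, and we write $\ell(z)$ for the pairing of $\ell\in X^*$ with $z\in X^{**}$. The symbols int and cl refer to the norm topologies.

For $D\subseteq X$, we denote by $\delta_D$ its indicator function, by $s_D(\ell):=\sup_D\ell$ its support function, by $\operatorname{core}D$ its algebraic interior, and by $\widetilde D$ its weak\* closure in $X^{**}$. The radial retraction onto $B$,

$$\pi(x):=\frac{x}{\max\{1,\|x\|\}},$$

is 2-Lipschitz.

Closed convex sets are e-convex, so lower semicontinuous (lsc) convex functions are e-convex. Sublevel sets of e-convex functions are e-convex. The lsc hull of $f$ is denoted by $\operatorname{cl}f$. The first part of the next lemma is a well-known property of e-convex sets.

**Lemma 2.1** *Let $D$ be an e-convex subset of a Banach space, and let $a\in D$.*

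(i) *If $x\in\operatorname{cl}D$ and $0\le s<1$, then $a+s(x-a)\in D$.*

(ii) *If $f$ is proper and e-convex and $f(a)<+\infty$, then $\operatorname{cl}f$ is proper and $\inf_Df=\inf_{\operatorname{cl}D}\operatorname{cl}f$.*

*Proof* Statement (i) holds for each open halfspace containing $D$, hence for $D$. Applying it to $\operatorname{epi}f$, we get

$$f(a+s(x-a))\le(1-s)f(a)+sr$$

for every real $r\ge(\operatorname{cl}f)(x)$ and $0<s<1$. Since $f$ is proper, this excludes $(\operatorname{cl}f)(x)=-\infty$. If $x\in\operatorname{cl}D$, then letting $s\to1$ gives $\inf_Df\le r$. The opposite inequality in (ii) is obvious. □

**Lemma 2.2** ([18]) *If $G$ is a finite sum of closed, bounded and convex subsets of $X$, then $\operatorname{int}\operatorname{cl}G=\operatorname{int}G$.*

**Lemma 2.3** ([7]) *Let $f$ be proper, lsc and convex, and let $D$ be closed and convex, with $0\in\operatorname{int}(D-\operatorname{dom}f)$. If $v:=\inf_Df$ is finite, then there exists $\ell\in X^*$ such that $f+\ell\ge v+s_D(\ell)$ on $X$.*

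We shall also use the Eberlein–Šmulian theorem and the Bessaga–Pełczyński selection principle (see [19]). By the latter, a weakly null sequence whose norms are bounded away from zero has a subsequence $(w_n)$ for which there exists $M$ such that

$$\sup_n|\gamma_n|\le M\Big\|\sum_n\gamma_nw_n\Big\| \tag{1}$$

for all finitely supported real sequences $(\gamma_n)$.

## 3 Regularity Conditions for the Lagrange Dual Problem

Let $\sigma:=\{g_t(x)\le0,\ t\in T\}$, where $T$ is an arbitrary set and the functions $g_t$ are proper and e-convex. Its feasible set $A$ is e-convex, and we assume that it is non-empty. An objective $f$ is called *admissible* iff it is proper and e-convex and $A\cap\operatorname{dom}f\ne\emptyset$. As in [5], we consider the pair

$$(P)\quad\inf_{x\in A}f(x),\qquad\qquad(D_L)\quad\sup_{\lambda\in\mathbb R_+^{(T)}}\ \inf_{x\in X}\{f(x)+\lambda g(x)\}.$$

Here, $\mathbb R_+^{(T)}$ is the cone of finitely supported non-negative families, and $\lambda g:=\sum_{\lambda_t>0}\lambda_tg_t$. The optimal values satisfy $v(D_L)\le v(P)$. There is *no gap* iff they are equal, and *strong duality* holds iff, in addition, $(D_L)$ is solvable.

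The absence of a gap for all continuous linear objectives can be written as follows:

**(L)** For all $\ell\in X^*$ and all real $\beta>s_A(\ell)$, there exists $\lambda\in\mathbb R_+^{(T)}$ such that $\ell-\beta\le\lambda g$ on $X$.

Strong duality for these objectives is the same statement with $\beta\ge s_A(\ell)$. It is the closed cone constraint qualification, in the form given in [20]:

$$\bigcup_{\lambda\in\mathbb R_+^{(T)}}\operatorname{epi}(\lambda g)^*=\operatorname{epi}\delta_A^*. \tag{CCCQ}$$

To state the condition of [5], let $c(x,(x^*,y^*,\alpha))$ be equal to $x^*(x)$ if $y^*(x)<\alpha$, and to $+\infty$ otherwise. The $c$-conjugate of a proper function $h$ is $h^c:=\sup_{x\in\operatorname{dom}h}\{c(x,\cdot)-h(x)\}$. By [5, Rem. 4.1], the e-convex cone constraint qualification reads

$$\bigcup_{\lambda\in\mathbb R_+^{(T)}}\operatorname{epi}(\lambda g)^c=\operatorname{epi}\delta_A^c. \tag{ECCQ}$$

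Taking $y^*=0$ and $\alpha=1$, we see that (ECCQ) ⇒ (CCCQ) ⇒ (L).

We use the two classical conditions in the following forms:

**(IP)** $0\in\operatorname{int}(A-\operatorname{dom}f)$.

**(WC)** Every sequence $(d_n)$ with $\sup_nf(d_n)<+\infty$ and $\operatorname{dist}(d_n,A)\to0$ has a weakly convergent subsequence.

Their sufficiency follows from standard arguments.

**Proposition 3.1** *Let $f$ be admissible. If (L) holds together with (IP) or (WC), then there is no gap. If (CCCQ) and (IP) hold, then strong duality holds.*

*Proof* We may assume that $v:=v(P)$ is finite. Suppose that $\rho\in\mathbb R$ and $\ell\in X^*$ satisfy

$$f+\ell\ge\rho+s_A(\ell)\quad\text{on }X. \tag{2}$$

Then (L) gives $v(D_L)\ge\rho$, and (CCCQ) gives $\lambda$ with $f+\lambda g\ge\rho$.

Under (IP), we apply Lemma 2.3 to $\operatorname{cl}f$ and $\operatorname{cl}A$. By Lemma 2.1, this yields (2) with $\rho=v$.

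Under (WC), it is enough to obtain (2) for each $\rho<v$. There exists $\eta>0$ such that $f>\rho$ on $U:=\{x:\operatorname{dist}(x,A)<\eta\}$. Otherwise, (WC) would provide a weak limit $x\in\operatorname{cl}A$ with $(\operatorname{cl}f)(x)\le\rho$, against Lemma 2.1.

We separate the open convex set $U\times\,]-\infty,\rho[$ from $\operatorname{epi}f$. This gives $(\ell,\gamma)\in X^*\times\mathbb R$ such that

$$\ell(x)+\gamma r<\ell(y)+\gamma f(y)\qquad(x\in U,\ r<\rho,\ y\in\operatorname{dom}f).$$

The choice $x=y\in A\cap\operatorname{dom}f$ shows that $\gamma>0$. Dividing by $\gamma$, we get (2). □

From now on, $C$ is an e-convex set and $a$ is a fixed point of $A\cap C$. We denote by $\mathcal F(C)$ the class of all proper e-convex functions that are finite on $C$. Let

$$E:=\big((\operatorname{cl}A-a)\cap B\big)-\big((\operatorname{cl}C-a)\cap B\big).$$

By Lemma 2.1 and convexity,

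$$\tfrac12E\subseteq A-C\subseteq\operatorname{cl}A-\operatorname{cl}C\subseteq\bigcup_{n\ge1}nE. \tag{3}$$

**Definition 3.1** A functional $\ell\in X^*$ *separates $A$ from $C$* iff $\ell\ne0$ and $s_A(\ell)\le\inf_C\ell$. It is *well posed on $A$* iff every sequence $(x_n)\subseteq A$ with $\ell(x_n)\to s_A(\ell)$ has a weakly convergent subsequence.

**Definition 3.2** A point $z\in X^{**}$ is an *ideal direction* of $A$ at $a$ iff it is a weak\* cluster point of $(\pi(x_n-a))$, for some sequence $(x_n)\subseteq A$ without weakly convergent subsequences.

Our regularity conditions are the following:

**(R1)** Every functional separating $A$ from $C$ is well posed on $A$.

**(R2)** For every ideal direction $z$ of $A$ at $a$, the set $X+\mathbb R_+z$ meets the norm interior of $\widetilde E$ in $X^{**}$.

**Remark 3.1** If $\operatorname{cl}A$ is weakly compact, then both conditions hold trivially.

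Condition (R2) also holds if $\operatorname{int}(A-C)\ne\emptyset$. Indeed, by (3), Baire's theorem and Lemma 2.2, this is equivalent to $\operatorname{int}E\ne\emptyset$, and Goldstine's theorem gives $\operatorname{int}E\subseteq\operatorname{int}\widetilde E$.

If $X$ is reflexive, then $\widetilde E=E$. In that case, (R2) holds if and only if $A$ is bounded or $\operatorname{int}(A-C)\ne\emptyset$.

In the proofs of this section and the next one, we translate the data so that $a=0$.

**Proposition 3.2** *If (R1) and (R2) hold, then every $f\in\mathcal F(C)$ satisfies (IP) or (WC).*

*Proof* Suppose that (WC) fails. Then there are a real number $\rho\ge f(0)$ and sequences $(d_n)$ and $(x_n)\subseteq A$ such that $f(d_n)\le\rho$, $\|d_n-x_n\|\to0$, and $(x_n)$ has no weakly convergent subsequence. Define

$$D:=\operatorname{cl}\{f\le\rho\},\qquad G:=E-(D\cap B).$$

By Lemma 2.1, both $\frac12D$ and $\frac12\operatorname{cl}C$ lie in $\operatorname{dom}f$, and $\frac14\operatorname{cl}A\subseteq A$. Hence, $\frac14G\subseteq A-\operatorname{dom}f$. According to Lemma 2.2, it is enough to prove that $0\in\operatorname{int}\operatorname{cl}G$.

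If this is false, we separate from $\operatorname{cl}G$ a sequence of points tending to $0$. This gives norm-one functionals $\ell_k$ with $s_G(\ell_k)\to0$. The three summands of $G$ contain $0$, so

$$\sup_{\operatorname{cl}A\cap B}\ell_k\to0,\qquad\inf_{\operatorname{cl}C\cap B}\ell_k\to0,\qquad\inf_{D\cap B}\ell_k\to0. \tag{4}$$

Let $\ell$ be a weak\* cluster point of $(\ell_k)$. By (4) and convexity, $\ell\le0$ on $A$ and $\ell\ge0$ on $C\cup D$. Thus,

$$0\ge\ell(x_n)\ge-\|x_n-d_n\|\to0.$$

If $\ell\ne0$, this contradicts (R1). Therefore, $(\ell_k)$ is weak\* null.

Now, let $z$ be a weak\* cluster point of $(\pi(x_n))$. It is also a cluster point of $(\pi(d_n))\subseteq D\cap B$, so (4) gives $\liminf_k\ell_k(z)\ge0$. By (R2), there are $x\in X$, $\mu\ge0$ and $\eta>0$ such that $\widetilde E$ contains the ball of center $x+\mu z$ and radius $\eta$. Consequently,

$$\ell_k(x)+\mu\ell_k(z)+\eta\le s_E(\ell_k).$$

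Letting $k\to\infty$, we obtain $\eta\le0$, which is absurd. □

## 4 A Characterization of Zero Duality Gap

For the converse, we need the following hypothesis:

**(H)** $a\in\operatorname{core}(\operatorname{dom}g_t)$, for all $t\in T$.

It holds at every feasible point when the constraints are real-valued or have open domains. With $a=0$, convexity and $\lambda g(0)\le0$ show that, for each $\lambda\in\mathbb R_+^{(T)}$ and $u\in X$, there exists $\kappa\ge0$ such that

$$\lambda g(su)\le\kappa s\quad\text{for all sufficiently small }s>0. \tag{5}$$

We shall build an objective that takes the value $-1$ along an almost feasible sequence. The difficulty is to keep its lsc hull non-negative on $A$. The first tool is a variant of James' sequential description of weak non-compactness [21].

**Definition 4.1** A sequence $(x_n)$ *escapes*, with constant $\delta>0$, iff for every $x\in X$ there exists $m$ such that $\operatorname{dist}(x,\operatorname{conv}\{x_n:n\ge m\})\ge\delta$.

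Clearly, this property passes to subsequences.

**Lemma 4.1** *Every sequence without weakly convergent subsequences has an escaping subsequence.*

*Proof* If $(x_n)$ is unbounded, then some $\varphi\in X^*$ tends to $+\infty$ along a subsequence, and this subsequence escapes.

If $(x_n)$ is bounded, the Eberlein–Šmulian theorem provides a weak\* cluster point $z\in X^{**}\setminus X$. Let $\delta:=\frac14\operatorname{dist}(z,X)$, and let $(p_j)$ be dense in the closed linear span $Y$ of the sequence. Choose norm-one functionals $\varphi_j$ with $\varphi_j(z-p_j)>2\delta$. Passing to a subsequence, we may assume that $\varphi_j(x_n-p_j)>2\delta$ whenever $n\ge j$. Hence,

$$\operatorname{dist}(p_j,\operatorname{conv}\{x_n:n\ge j\})\ge2\delta.$$

Every $x\in X$ is either at distance at least $\delta$ from $Y$ or at distance less than $\delta$ from some $p_j$. In both cases, the required $m$ exists. □

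Let $\Delta$ be the set of finitely supported non-negative sequences $\tau=(\tau_n)$ with $|\tau|:=\sum_n\tau_n\le1$. For $\tau\in\Delta$, we put $r(\tau):=\sum_n\tau_n/n^2$.

**Lemma 4.2** *Assume (H), with $a=0$. Let $(x_n)\subseteq A$ be an escaping sequence, let $u\in X$, and define*

$$y_n:=\Big(1-\frac1n\Big)x_n+\frac1{n^2}u.$$

*Suppose that the following property holds:*

(∗) *If $(c^i)\subseteq\operatorname{cl}C$ is bounded, $(\tau^i)\subseteq\Delta$, and $c^i+\sum_n\tau_n^iy_n$ converges to a point of $A$, then $r(\tau^i)\to0$.*

*Then there exists an lsc convex function $f\in\mathcal F(C)$ with $v(P)=0$ and $v(D_L)=-1$.*

*Proof* Let $\delta$ be the escape constant. We define $f:=\operatorname{cl}f_0$, where

$$f_0(x):=\inf\Big\{\frac{\|c\|}{\delta}-|\tau|\ :\ c\in\operatorname{cl}C,\ \tau\in\Delta,\ x=c+\sum_n\tau_ny_n\Big\}.$$

The function $f$ is lsc, convex and finite on $C$. Moreover, $f\ge-1$, $f(0)\le0$ and $f(y_n)=-1$.

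For each $\lambda$, convexity and (5) give $\lambda g(y_n)\le\frac1n\lambda g(u/n)\le\kappa/n^2$ for large $n$. Thus, $\inf_X(f+\lambda g)\le-1$, with equality for $\lambda=0$. This proves that $v(D_L)=-1$.

It remains to show that $f\ge0$ on $A$. Suppose that $x\in A$ and $f(x)<-\eta<0$. Then there are $c^i\in\operatorname{cl}C$ and $\tau^i\in\Delta$ such that

$$c^i+\sum_n\tau_n^iy_n\to x,\qquad\|c^i\|<\delta(|\tau^i|-\eta).$$

We may assume that $|\tau^i|\to\theta\ge\eta$. By (∗), $r(\tau^i)\to0$. It follows that $\tau_n^i\to0$ for each $n$, and that $\sum_n\tau_n^i/n\le r(\tau^i)^{1/2}\to0$.

Take the index $m$ associated with the point $x/\theta$ in Definition 4.1. Then

$$\theta^i:=\sum_{n\ge m}\tau_n^i\Big(1-\frac1n\Big)\to\theta,$$

and, for large $i$, the point

$$q^i:=\frac1{\theta^i}\sum_{n\ge m}\tau_n^i\Big(1-\frac1n\Big)x_n$$

belongs to $\operatorname{conv}\{x_n:n\ge m\}$. Since $c^i+\theta^iq^i\to x$, we obtain

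$$\limsup_i\Big\|q^i-\frac x\theta\Big\|\le\frac{\delta(\theta-\eta)}{\theta}<\delta.$$

This contradicts the choice of $m$. □

**Proposition 4.1** *If (H) holds and (R1) fails, then some lsc convex $f\in\mathcal F(C)$ has $v(P)=0$ and $v(D_L)=-1$.*

*Proof* Let $\ell$ separate $A$ from $C$ without being well posed. Since $0\in A\cap C$, we have $s_A(\ell)=0$, and $\ell\ge0$ on $\operatorname{cl}C$.

By Lemma 4.1, there is an escaping maximizing sequence $(x_n)\subseteq A$. Passing to a subsequence, we may assume that $\ell(x_n)\ge-1/n^2$. Choose $u$ with $\ell(u)=2$, so that $\ell(y_n)\ge1/n^2$. In the situation of (∗), with limit $x\in A$, we get

$$0\le r(\tau^i)\le\ell\Big(c^i+\sum_n\tau_n^iy_n\Big)\to\ell(x)\le0.$$

Hence, Lemma 4.2 applies. □

When (R2) fails, there may be no separating functional at all. We replace it by a sequence of almost separating functionals.

**Proposition 4.2** *If (H) holds and (R2) fails, then some lsc convex $f\in\mathcal F(C)$ has $v(P)=0$ and $v(D_L)=-1$.*

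*Proof* There are a sequence $(x_n)\subseteq A$ without weakly convergent subsequences, and a weak\* cluster point $z$ of $w_n:=\pi(x_n)\in E$, such that

$$(X+\mathbb R_+z)\cap\operatorname{int}\widetilde E=\emptyset. \tag{6}$$

Discarding finitely many terms, we have $\inf_n\|w_n\|>0$.

*Step 1.* We choose indices $n_1<n_2<\cdots$ and norm-one functionals $\ell_1,\ell_2,\dots$ such that

$$s_E(\ell_k)\le4^{-k},\qquad|\ell_k(z)|\le4^{-k},\qquad|\ell_k(w_{n_j})|\le4^{-k}\quad(j\le k), \tag{7}$$

$$|\ell_k(w_{n_j})-\ell_k(z)|\le4^{-j}\quad(j>k). \tag{8}$$

Suppose that the first $k-1$ indices and functionals are given. Since $z$ is a cluster point, we can choose $n_k$ so that (8) holds for $w_{n_k}$ and $\ell_1,\dots,\ell_{k-1}$.

Let $b$ be the arithmetic mean of the $k+2$ points $0,z,w_{n_1},\dots,w_{n_k}$ of $\widetilde E$. By (6), there exists $b'\in X^{**}\setminus\widetilde E$ with $\|b'-b\|\le4^{-k}/(k+2)$. As $\widetilde E$ is convex and weak\* closed, some norm-one $\ell_k\in X^*$ satisfies

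$$s_E(\ell_k)<\ell_k(b')\le\ell_k(b)+\frac{4^{-k}}{k+2}.$$

Therefore, the non-negative numbers $s_E(\ell_k)-\ell_k(e)$, where $e$ runs over those $k+2$ points, have sum at most $4^{-k}$. The term with $e=0$ gives $0\le s_E(\ell_k)\le4^{-k}$. The other terms then give the rest of (7).

*Step 2.* We claim that there are a further subsequence and a constant $M$ such that

$$|\ell_k(w)|\le M2^{-k}\|w\| \tag{9}$$

for all $k$ and all non-negative linear combinations $w=\sum_j\gamma_jw_{n_j}$ of its terms. We distinguish two cases.

Case 1: $(w_{n_j})$ is not weakly null. Then some $\varphi\in X^*$ is at least $1$ along a subsequence, for which $\sum_j\gamma_j\le\|\varphi\|\,\|w\|$. By (7) and (8), $|\ell_k(w_{n_j})|\le2\cdot4^{-k}\le2^{-k}$ for all $j$. This gives (9).

Case 2: $(w_{n_j})$ is weakly null. Letting $j\to\infty$ in (8), we get $\ell_k(z)=0$. Hence,

$$\sum_j|\ell_k(w_{n_j})|\le(k+1)4^{-k}\le2^{-k},$$

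and any subsequence satisfying (1) satisfies (9).

By Lemma 4.1, we can pass to one more subsequence so that the corresponding points of $A$ escape. We relabel them as $(x_n)$. Inequality (9) holds for their non-negative linear combinations.

*Step 3.* Since $\|2^k\ell_k\|\to\infty$, the uniform boundedness principle gives $u\in X$ for which $(2^k\ell_k(u))$ is unbounded. Replacing $u$ by $-u$ if necessary, we have

$$\sup_k2^k\ell_k(u)=+\infty. \tag{10}$$

We now check (∗). Let $(c^i)$ and $(\tau^i)$ be as in that property, with limit $x\in A$, and put $p^i:=\sum_n\tau_n^i(1-1/n)x_n$. Then

$$c^i+p^i+r(\tau^i)u\to x,$$

so $(p^i)$ is bounded. Let $R\ge1$ bound the norms of $x$, $c^i$ and $p^i$. Since $(x-c^i)/R\in E$, it follows from (7) and (9) that

$$\ell_k(x-c^i-p^i)\le R(1+M)2^{-k}.$$

Thus, every cluster value $r$ of the sequence $(r(\tau^i))\subseteq[0,1]$ satisfies $r\,2^k\ell_k(u)\le R(1+M)$ for all $k$. By (10), $r=0$. Hence, (∗) holds and Lemma 4.2 applies. □

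We can now state the main result.

**Theorem 4.1** *Let $\sigma$ be a system of proper e-convex inequalities in a Banach space, let $C$ be e-convex, and let $a\in A\cap C$ satisfy (H). The following statements are equivalent:*

(i) *$v(P)=v(D_L)$ for every $f\in\mathcal F(C)$.*

(ii) *$v(P)=v(D_L)$ for every lsc convex $f\in\mathcal F(C)$.*

(iii) *Conditions (L), (R1) and (R2) hold.*

(iv) *Condition (L) holds, and every $f\in\mathcal F(C)$ satisfies (IP) or (WC).*

*The implications* (iii) ⇒ (iv) ⇒ (i) ⇒ (ii) *do not require (H).*

*Proof* The implications (iii) ⇒ (iv) and (iv) ⇒ (i) follow from Propositions 3.2 and 3.1, respectively, and (i) ⇒ (ii) is trivial. Assume (ii). Since $X^*\subseteq\mathcal F(C)$, condition (L) holds. Propositions 4.1 and 4.2 give (R1) and (R2). □

If dual attainment is required, only the interior point condition remains. The next theorem is a Lagrange counterpart of the necessity result in [17].

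**Theorem 4.2** *Under the hypotheses of Theorem 4.1, strong duality holds for every $f\in\mathcal F(C)$ if and only if (CCCQ) holds and $0\in\operatorname{int}(A-C)$. Sufficiency does not require (H).*

*Proof* Sufficiency follows from Proposition 3.1, and linear objectives show that (CCCQ) is necessary.

Suppose that $0\notin\operatorname{int}(A-C)$. By (3) and Lemma 2.2, $\operatorname{cl}E$ is not a neighborhood of $0$. By Baire's theorem, it is not absorbing. Using (3) again, we find $u$ such that $su\notin\operatorname{cl}A-\operatorname{cl}C$ for all $s>0$. The function

$$f(x):=\inf\{-\sqrt s\ :\ 0\le s\le1,\ x-su\in\operatorname{cl}C\}$$

is proper, lsc, convex and finite on $C$. It vanishes on $A\cap\operatorname{dom}f$, so $v(P)=0$. For any $\lambda$, inequality (5) gives

$$f(su)+\lambda g(su)\le-\sqrt s+\kappa s<0$$

for small $s>0$. Hence, strong duality fails. □

## 5 Comparing Regularity Conditions

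Taking $C=\{a\}$ for each $a\in A$, we cover all the admissible objectives. The separating functionals are then the non-zero functionals that attain their maximum on $A$ at $a$. We first determine when the coupling hypotheses of [5, Th. 4.1] can be removed.

**Corollary 5.1** *Let $A$ be a non-empty e-convex subset of a Banach space. Consider all the problems with an admissible objective and a system that satisfies (ECCQ) and has feasible set $A$.*

(i) *None of them has a gap if and only if (R1) and (R2) hold, with $C=\{a\}$, for every $a\in A$.*

(ii) *All of them satisfy strong duality if and only if $A$ is open.*

*Proof* Since (ECCQ) implies (CCCQ), sufficiency follows from Theorems 4.1 and 4.2. For necessity, it is enough to find one system with feasible set $A$ that satisfies (ECCQ), and also (H) at every feasible point.

Let $T:=\operatorname{epi}\delta_A^c$ and, for $t=(x^*,y^*,\alpha,\beta)\in T$, let $g_t:=c(\cdot,(x^*,y^*,\alpha))-\beta$. Each $g_t$ is e-convex [4], has an open domain, and is non-positive on $A$.

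If $x_0\notin A$, there exists $y^*$ with $y^*<y^*(x_0)$ on $A$. The constraint indexed by $(0,y^*,y^*(x_0),0)$ then excludes $x_0$, so the feasible set is $A$. Finally, $t\in\operatorname{epi}g_t^c$ for all $t\in T$. This gives one inclusion in (ECCQ), and the other follows from $\lambda g\le\delta_A$. □

In particular, (ECCQ) allows a positive gap already when $A$ is a closed halfplane in $\mathbb R^2$. On the other hand, real-valued constraints with $A\ne X$ never satisfy (ECCQ), because $(\lambda g)^c(x^*,y^*,\alpha)=+\infty$ whenever $y^*\ne0$. Theorems 4.1 and 4.2 do apply to such systems.

Combining Theorem 4.1 with Remark 3.1, we can avoid the bidual in two important situations.

**Corollary 5.2** *Under the hypotheses of Theorem 4.1, suppose that $X$ is reflexive or that $\operatorname{int}(A-C)\ne\emptyset$. Then no $f\in\mathcal F(C)$ has a gap if and only if (L) holds together with one of the following conditions:*

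(a) *$\operatorname{cl}A$ is weakly compact.*

(b) *$0\in\operatorname{int}(A-C)$.*

(c) *$A-C$ has interior points, $0$ is on its boundary, and (R1) holds.*

In $\mathbb R^n$, a functional attaining its maximum on a closed convex set is well posed if and only if its set of maximizers is bounded. Thus, for real-valued constraints, no admissible objective has a gap if and only if (L) holds and the boundary of $A$ contains no halfline. This is the kind of condition that appears in [15]. The next two examples have no finite-dimensional analogue.

**Example 5.1** Let $\sigma=\{\|x\|-1\le0\}$, which satisfies (CCCQ) and has $A=B$. By Corollary 5.2, no admissible objective has a gap if and only if every non-zero norm-attaining functional is well posed on $B$.

This fails for the usual norms of $c_0$ and $\ell_1$: consider the first coordinate and the sum of the coordinates, respectively.

It holds for every locally uniformly rotund norm. Indeed, if $\|\ell\|=\|a\|=\ell(a)=1$ and $\ell(x_n)\to1$ with $x_n\in B$, then $\|a+x_n\|\to2$, and so $x_n\to a$. Every separable Banach space has an equivalent norm of this kind [22]. Hence, every such space has a norm constraint for which no admissible objective has a gap, even when the ball is not weakly compact.

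The following example shows that the list in Corollary 5.2 is incomplete in general Banach spaces.

**Example 5.2** Let $X=c_0$. For $z\in\ell_\infty$, define

$$q_m(z):=\sup_{j\ge m}z_j^2,\qquad h_n(z):=\sum_{m\ge n}2^{n-m-1}q_m(z)-z_n.$$

The functions $h_n$ are convex, weak\* lsc and equi-Lipschitz on bounded sets. Let

$$K:=\{z\in\ell_\infty:h_n(z)\le0\text{ for all }n\},\qquad A:=K\cap c_0.$$

If $z\in K$, then $z_n^2/2\le z_n$, so $0\le z_n\le2$. Moreover, all the truncations $(z_1,\dots,z_N,0,\dots)$ belong to $A$. Thus, $K=\widetilde A$. The set $A$ has empty interior, since it lies in the positive cone of $c_0$. It is not weakly compact, since $(1,1,\dots)\in K$.

We claim that

$$b:=\tfrac12(a+z)\in\operatorname{int}K\qquad(a\in A,\ z\in K\setminus c_0). \tag{11}$$

Let $\gamma:=\lim_mq_m(z)>0$. Then $q_m(b)\to\gamma/4$, while $\frac12(q_m(a)+q_m(z))\to\gamma/2$. The convexity inequality for $q_m$ is therefore strict for large $m$, which gives $h_n(b)<0$ for every $n$. Since $z_n\ge\gamma$ and $a_n\ge0$, we also have $\limsup_nh_n(b)\le\gamma/4-\gamma/2<0$. Hence, $\sup_nh_n(b)<0$, and (11) follows.

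Fix $a\in A$ and $C=\{a\}$. The weak\* topology of $K$ is metrizable. So, if $(x_n)\subseteq A$ has no weakly convergent subsequence, then all its weak\* cluster points $z$ lie in $K\setminus c_0$.

By (11), no non-zero $\ell\in X^*$ attains its maximum on $K$ at both $a$ and such a point $z$. This proves (R1). Each ideal direction is a positive multiple of some such $z-a$. Since $\frac12(K-a)\subseteq\widetilde E$, (11) gives $\frac14(z-a)\in\operatorname{int}\widetilde E$. This proves (R2).

The constraint $\operatorname{dist}(x,A)\le0$ satisfies (CCCQ), because $\ell-s_A(\ell)\le\|\ell\|\operatorname{dist}(\cdot,A)$. By Theorem 4.1, no admissible objective has a gap.

In contrast with Example 5.1, no choice of norm helps in $\ell_\infty$ or $L^\infty[0,1]$. The proof adapts an exhaustion argument from renorming theory [23,24].

**Proposition 5.1** *Suppose that $X$ contains an isomorphic copy of $\ell_\infty$, that the constraints are real-valued, convex and continuous, and that $\operatorname{int}A\ne\emptyset$ and $A\ne X$. Then some admissible lsc convex objective has a gap.*

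*Proof* We may assume that $0\in\operatorname{int}A$ and $\ell_\infty\subseteq X$. The gauge $p$ of $A$ is continuous and non-zero, and $A=\{p\le1\}$. Choose $x_0$ with $p(x_0)$ so large that $q(y):=p(x_0+y)\ge1$ whenever $\|y\|_\infty\le1$.

Suppose that $\|y\|_\infty\le1$ and that $y$ vanishes on an infinite set $N\subseteq\mathbb N$. Let $S(y,N)$ be the set of those $y'$ with $\|y'\|_\infty\le1$ that agree with $y$ outside $N$ and have infinitely many zeros in $N$. This set is symmetric about $y$.

Start with $y_0=0$ and $N_0=\mathbb N$. At step $k$, let $m_k$ be the supremum of $q$ on $S(y_{k-1},N_{k-1})$, and choose $y_k$ in this set with $q(y_k)>m_k-1/k$. Let $n_k$ be the first zero of $y_k$ in $N_{k-1}$, and let $N_k$ be the set of its remaining zeros in $N_{k-1}$.

The sequence $(y_k)$ converges coordinatewise to some $y$, which agrees with $y_k$ outside $N_k$ and vanishes at every $n_j$. Let $e_k$ be the characteristic function of $\{n_{2j}:2j>k\}$. The points $2y_k-y$ and $y\pm e_k$ belong to $S(y_k,N_k)\subseteq S(y_{k-1},N_{k-1})$. Hence,

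$$q(y)\ge2q(y_k)-q(2y_k-y)\ge m_k-\frac2k\ge q(y\pm e_k)-\frac2k.$$

Put $x:=x_0+y$, and choose $\ell\in X^*$ with $\ell\le p$ and $\ell(x)=p(x)$. Then $\ell$ attains its maximum on $A$ at $a:=x/p(x)$, and $|\ell(e_k)|\le2/k$. So the points $(x+e_k)/(p(x)+2/k)$ form a maximizing sequence in $A$.

This sequence has no weakly convergent subsequence, because $e_k\to0$ coordinatewise, while all convex combinations of the $e_k$ have supremum norm $1$. Thus, (R1) fails for $C=\{a\}$, and Proposition 4.1 applies. □

Hypothesis (H) cannot be dropped from our theorems: the constraint $\delta_A(x)\le0$ gives strong duality for every admissible objective, whatever the e-convex set $A$. In finite dimensions, two explicit families of objectives test strong duality for any system, with or without (H). Below, $-\sqrt h$ takes the value $+\infty$ where $h<0$.

**Proposition 5.2** *Let $X=\mathbb R^n$. Strong duality holds for every admissible objective if and only if it holds for the admissible objectives of the forms $h+\delta_V$ and $-\sqrt h+\delta_V$, where $h$ is an affine function and $V$ is an affine subspace.*

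*Proof* Only sufficiency needs a proof. Let $f$ be admissible, with $v:=v(P)$ finite. We use induction on the dimension of the affine hull $V$ of $\operatorname{dom}f$.

Suppose first that $A$ meets the relative interior of $\operatorname{dom}f$, as it does when $\dim V=0$. Fenchel duality in $V$ gives an affine function $h\le f$ with $\inf_{A\cap V}h=v$. An optimal multiplier for $h+\delta_V$ then serves for $f$.

Otherwise, there is an affine function $h$, non-constant on $V$, with $h\ge0$ on $\operatorname{dom}f$ and $h\le0$ on $A\cap V$. The objective $-\sqrt h+\delta_V$ has optimal value $0$. Hence, some $\lambda$ satisfies $\lambda g\ge\sqrt h$ on $V\cap\{h\ge0\}$.

Take $a\in A\cap\operatorname{dom}f$, so that $h(a)=0$. If $x\in V$ and $h(x)>0$, then

$$\sqrt{s\,h(x)}\le\lambda g(a+s(x-a))\le s\,\lambda g(x)\qquad(0<s<1),$$

which forces $\lambda g(x)=+\infty$.

The admissible objective $f+\delta_{\{h=0\}}$ has optimal value $v$ and a domain of smaller dimension. By induction, some $\mu$ satisfies $f+\mu g\ge v$ on $\{h=0\}$. Therefore, $f+(\lambda+\mu)g\ge v$ on $X$. □

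## 6 Conclusions

We have characterized the e-convex systems in a Banach space that have no Lagrange duality gap for any e-convex objective finite on a given e-convex set. Sufficiency holds for all systems. Necessity requires that the set contain a feasible point in the core of the domain of each constraint.

Within this framework, apart from the condition on linear objectives, every absence of a gap is explained by an interior point or by weak compactness. Conditions (R1) and (R2) say exactly when one of these two reasons is available for each objective. We have also determined the feasible sets for which (ECCQ) alone yields zero gap or strong duality.

We have not treated general locally convex spaces, objectives whose domain is prescribed exactly, or the characterization of zero gap when (H) fails.
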